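# Efficient Points of Sums of Sets in Locally Convex Spaces Ordered by Supernormal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a finite sum of cone-bounded and cone-closed sets, not necessarily convex, has an efficient point. It does when the cone is supernormal and the space is a Fréchet space with the point of continuity property, for instance a reflexive one. Supernormality, metrizability and the geometric hypothesis cannot be dropped. For the usual cone of $L^p(\mu)$, with $1\le p<\infty$ and $\mu$ σ-finite, all such sums have efficient points if and only if $\mu$ is purely atomic. Existence fails in a complete H-locally convex space ordered by a ray. In a Banach space without the complete continuity property, every non-zero cone admits a closed bounded set $A$ such that $A+A$ has no efficient point. Among Banach spaces, existence for all supernormal cones lies strictly between these two continuity properties.

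**Key words.** Supernormal cone, efficient point, Minkowski sum, H-locally convex space, point of continuity property, complete continuity property.

## 1. Introduction

Let $K$ be a closed supernormal cone in a quasi-complete locally convex space. Building on Isac's theorem [11], Postolică proved that every non-empty $K$-bounded and $K$-closed set has efficient points. For two such sets he also gave rules of calculus, among them
$$\mathrm{MIN}_K(A+B)=\mathrm{MIN}_K[\mathrm{MIN}_K(A)+\mathrm{MIN}_K(B)]$$
[14, Theorem 3.3]. The sum $A+B$ need not be $K$-closed, so the existence theorem does not apply to it. This leaves a question: *are the two sides of this formula non-empty?* If $A$ and $B$ are the outcome sets of two independent programs, we are asking whether the combined program has a solution.

We prove that the answer is affirmative in every Fréchet space with the point of continuity property (Theorem 3.2), and that in general it is negative. The question is sensitive to distinctions which play no role for a single set. The usual cones of $l^2$ and $L^2[0,1]$ appear in [14] as two examples of normal cones which are not supernormal. Sums always have efficient points for the first, but not for the second (Theorems 3.3 and 4.1). Existence also fails for a ray in a complete H-locally convex space (Theorem 4.3), and in every Banach space without the complete continuity property (Theorem 4.2). The closest earlier results known to us concern the Radon–Nikodým property and antiproximinal sets. They are discussed in Remarks 3.1 and 4.2.

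All spaces are real, and all cones are convex and contain the origin. For standard facts on Banach spaces we refer to [2].

## 2. Supernormal Cones and Points of Continuity

Let $X$ be a Hausdorff locally convex space with dual $X'$, and let $K$ be a cone in $X$. The space is *H-locally convex* if its topology is generated by seminorms satisfying the parallelogram law.

DEFINITION 2.1 [11]. $K$ is *supernormal* if each continuous seminorm is majorized on $K$ by some $f\in X'$.

DEFINITION 2.2. A non-empty set $A$ is *$K$-bounded* if $A\subseteq E+K$ for some bounded set $E$, and *$K$-closed* if $A+K$ is closed. We call it *$K$-admissible* if it is $K$-bounded and $\overline A\subseteq A+K$.

The admissible sets include the $K$-bounded and $K$-closed sets of [14] and all non-empty closed bounded sets. A ray $K=\mathbb R_+e$ is closed and supernormal, and for such a cone every closed bounded set is $K$-closed.

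DEFINITION 2.3. Let $\tau$ be a vector topology on $X$ coarser than the given one. We say that $\tau$ *fragments* $X$ if, for every non-empty bounded set $M$, continuous seminorm $p$ and $\varepsilon>0$, there is a $\tau$-open set $W$ such that $M\cap W$ is non-empty and has $p$-diameter at most $\varepsilon$. If the weak topology fragments $X$, then $X$ has the *point of continuity property* (PCP).

For Banach spaces this is equivalent to the usual notion.

DEFINITION 2.4. A Banach space $X$ has the *complete continuity property* (CCP) if every bounded operator $T:L^1[0,1]\to X$ is completely continuous. Equivalently, every such $T$ maps $\{g:|g|\le1\}$ to a relatively compact set.

EXAMPLES.

1. The Radon–Nikodým property implies the PCP, since it provides slices of small diameter. The converse is false [4].

2. Every reflexive Fréchet space and every H-locally convex space has the PCP. Indeed, for a fundamental family of seminorms $p$, the image of a bounded set in the Banach space associated with $p$ is relatively weakly compact. It therefore has slices of small diameter.

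3. The spaces $L^1[0,1]$ and $c_0$ fail the CCP, as the identity and the operator of Rademacher coefficients show. It is well known that $Y'$ has the CCP when the Banach space $Y$ contains no copy of $l^1$. To recall why, let $T:L^1\to Y'$ and compose $T'|_Y:Y\to L^\infty$ with the inclusion into $L^1$. The composition sends weakly Cauchy sequences to convergent ones, so it is compact by Rosenthal's theorem [15]. Its adjoint is $T|_{L^\infty}$.

4. Over a probability space, convergence in measure fragments $L^1$ and its subspaces. Given a non-empty bounded set $M$, choose $x\in M$ with $\|x\|>\sup_M\|\cdot\|-\varepsilon$. We have
$$\|y\|\ge\|x\|+\|y-x\|-2\,\big\||x|\wedge|y-x|\big\|.$$
The set $W=\{y:\||x|\wedge|y-x|\|<\varepsilon\}$ is open in measure and contains $x$, and $\|y-x\|<3\varepsilon$ on $M\cap W$.

5. Refining a construction of Bourgain and Rosenthal [5], Kadets and Werner obtained a closed subspace of $L^1$ with the Daugavet property whose unit ball is precompact in measure [12, Theorem 2.5]. It fails the PCP, because the Daugavet property forces every non-empty relatively weakly open subset of the ball to have diameter 2 [16].

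The first lemma is the usual passage from fragmentation to a point of continuity.

LEMMA 2.1. *Let $\tau$ fragment a Banach space $X$. Let $D$ be closed and $U$ be $\tau$-open, with $D\cap U$ non-empty and bounded. Then the identity $(D,\tau)\to(D,\|\cdot\|)$ is continuous at some point of $D\cap U$.*

*Proof.* Vector topologies are regular. Starting with $U_0=U$, we can therefore choose $\tau$-open sets $U_n$ such that $\overline{U_n}^{\,\tau}\subseteq U_{n-1}$ and $D\cap U_n$ is non-empty, of diameter at most $1/n$. Any sequence $x_n\in D\cap U_n$ converges in norm to a point of $D$. This point lies in every $U_n$, so it is a point of continuity. ∎

LEMMA 2.2. *Let $X$ be a Fréchet space with the PCP, $K$ a supernormal cone and $E$ a non-empty bounded set. There is a Banach space $Z$ with the PCP, continuously embedded in $X$, such that:*

(i) *$E$ is a bounded subset of $Z$;*

(ii) *$K\cap Z$ is supernormal in $Z$;*

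(iii) *if $k,k'\in K$ and $k+k'\in Z$, then $k,k'\in Z$.*

*Proof.* Let $(p_n)$ generate the topology, choose $f_n\in X'$ with $p_n\le f_n$ on $K$, and put $q_n=p_n+|f_n|$. Then $0\le f_n\le q_n\le2f_n$ on $K$. Choose $c_n>0$ with $\sum c_n\sup_Eq_n<\infty$, and set
$$Z=\Big\{x\in X:\ \|x\|:=\sum_n c_nq_n(x)<\infty\Big\}.$$
Since $X$ is complete, $Z$ is a Banach space. It embeds continuously in $X$ and satisfies (i). The functional $2\sum c_nf_n\in Z'$ gives (ii). Property (iii) follows from
$$q_n(k)\le2f_n(k)\le2f_n(k+k')\le2q_n(k+k').$$

Let $M\subseteq Z$ be non-empty and bounded, let $b=\sup_M\|\cdot\|$ and let $\varepsilon>0$. Some partial sum $q=\sum_{n\le N}c_nq_n$ exceeds $b-\varepsilon$ at a point of $M$. The set $W_1=\{q>b-\varepsilon\}$ is weakly open in $X$, and $\sum_{n>N}c_nq_n<\varepsilon$ on $M\cap W_1$. By the PCP of $X$, there is a weakly open $W_2$ such that $M\cap W_1\cap W_2$ is non-empty and has $q$-diameter at most $\varepsilon$. This set is relatively open in $M$ for the weak topology of $Z$, and its diameter in $Z$ is at most $3\varepsilon$. ∎

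## 3. Existence Results for Efficient Points of Sums

DEFINITION 3.1. The set of *efficient points* of $S\subseteq X$ is
$$\mathrm{MIN}_K(S)=\{x\in S:\ S\cap(x-K)=\{x\}\}.$$

The proofs in this section use one observation: given two elements of a sum, we may exchange one of their summands without leaving the sum.

THEOREM 3.1. *Let $X$ be a Banach space fragmented by a vector topology $\tau$ for which the unit ball is precompact. If $K$ is supernormal and $A_1,\dots,A_m$ are $K$-admissible, then $\mathrm{MIN}_K(A_1+\dots+A_m)\ne\emptyset$.*

*Proof.* We may assume $K\ne\{0\}$. Choose $f\in X'$ with $\|k\|\le f(k)$ on $K$. Adding the seminorm $|f|$ to $\tau$ preserves the hypotheses, so we may suppose that $f$ is $\tau$-continuous. The closed cone
$$L=\{x:\|x\|\le2f(x)\}$$
contains $K\setminus\{0\}$ in its interior. Put
$$S=A_1+\dots+A_m,\qquad D=\overline{S+L},\qquad C_0=L,\qquad C_i=\overline{A_i}\quad(1\le i\le m).$$
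By admissibility, $C_0+\dots+C_m=S+L$ and each $C_i$ is $L$-bounded. Hence $\|c\|-2f(c)$ is bounded above on each $C_i$, and there is a constant $R$ with
$$\sum_{i=0}^m\|c_i\|\le R+2f\Big(\sum_{i=0}^mc_i\Big)\qquad(c_i\in C_i).\tag{1}$$
In particular, $D\cap\{f<t\}$ is bounded for every $t$, and $D\neq X$.

We claim that the identity $(D,\tau)\to(D,\|\cdot\|)$ is continuous at some boundary point $x$ of $D$. Lemma 2.1 gives a point of continuity. If that point is interior to $D$, then translating and scaling show that every bounded $\tau$-null net in $X$ is norm null. Every $\tau$-convergent net in $D$ is eventually bounded, because $f$ is $\tau$-continuous. So in this case all points of $D$ are points of continuity, and any boundary point will do.

Choose $c_i^n\in C_i$ such that $x_n=\sum_ic_i^n\to x$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Each sequence $(c_i^n)_n$ is bounded by (1), hence $\tau$-Cauchy along $\mathcal U$. Fix $i$. For all $n$ and $j$,
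$$x_j+c_i^n-c_i^j\in C_0+\dots+C_m\subseteq D.$$
Given $\varepsilon>0$, take a $\tau$-neighbourhood $V$ of zero such that every point of $D\cap(x+V+V)$ is within $\varepsilon$ of $x$. There is $J\in\mathcal U$ such that, for $n,j\in J$,
$$x_j-x\in V,\qquad\|x_j-x\|\le\varepsilon,\qquad c_i^n-c_i^j\in V.$$
It follows that $\|c_i^n-c_i^j\|\le2\varepsilon$ for $n,j\in J$. Thus $(c_i^n)_n$ converges in norm along $\mathcal U$ to a point of $C_i$.

Consequently $x=s+l$ with $s\in S$ and $l\in L$. If $s-k\in S$ for some $k\in K\setminus\{0\}$, then
$$x=(s-k)+(k+l)\in S+\operatorname{int}L\subseteq\operatorname{int}D,$$
a contradiction. So $s$ is efficient. ∎

THEOREM 3.2. *Let $X$ be a Fréchet space with the PCP and $K$ a supernormal cone. If $A_1,\dots,A_m$ are $K$-admissible, then $\mathrm{MIN}_K(A_1+\dots+A_m)\ne\emptyset$.*

*Proof.* Choose a bounded set $E$ which meets every $A_i$ and satisfies $A_i\subseteq E+K$ for all $i$. Take $Z$ from Lemma 2.2, and put $K_Z=K\cap Z$ and $B_i=\overline{A_i}\cap Z$. Each $B_i$ is non-empty, closed in $Z$ and contained in $E+K_Z$. Bounded sets are weakly precompact, so Theorem 3.1 applies to the weak topology of $Z$. It gives
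$$x\in\mathrm{MIN}_{K_Z}(B_1+\dots+B_m).$$

By admissibility, $x$ has a representation $x=\sum a_i+k$ with $a_i\in A_i$ and $k\in K$. It suffices to show that $k=0$ in every such representation. Write $a_i=e_i+k_i$ with $e_i\in E$ and $k_i\in K$. Then $k+\sum k_i=x-\sum e_i\in Z$, so $k$ and all $k_i$ belong to $Z$ by Lemma 2.2(iii). Hence $a_i\in B_i$ and $k\in K_Z$, which forces $k=0$. ∎

COROLLARY 3.2.1. *In a reflexive Fréchet space, in particular in an H-Fréchet space, ordered by a supernormal cone $K$, every finite sum of non-empty $K$-bounded and $K$-closed sets has an efficient point.*

REMARK 3.1. For closed bounded sets in a Banach space with the Radon–Nikodým property, Theorem 3.2 follows from Stegall's principle [17]. A generic functional attains its minimum on each summand, and the strictly $K$-positive functionals contain a non-empty open set. That argument is unavailable under the PCP alone.

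The use of points of continuity to exclude open sums goes back to Borwein, Jiménez-Sevilla and Moreno [3]. They showed that under the convex PCP the unit balls of two equivalent norms cannot have an open sum.

Applied to a ray and to the sum of a closed bounded set $A\neq\emptyset$ and the unit ball, Theorem 3.2 shows that in a non-zero Banach space with the PCP some point outside $A$ has a nearest point in $A$. For the Radon–Nikodým property this is in [1]. Algebraic relations between the efficient points of a sum and of its summands are studied in [13].

REMARK 3.2. The inclusion $S\subseteq\mathrm{MIN}_K(S)+K$, proved in [14] for a single set, fails for sums in every infinite dimensional Banach space. Let $K=\mathbb R_+e$, and let $(x_n)$ be a bounded separated sequence in a closed hyperplane through the origin that misses $e$. For $A=\{x_n+e/n\}$ and $B=\{-x_n\}$ we have $(A+B)\cap\mathbb Re=\{e/n:n\ge1\}$. So no efficient point of $A+B$ lies below $e$.

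For $p>1$ the usual cone of $l^p$ is not supernormal [14, Example 8]. A nonlinear change of variable makes up for this.

THEOREM 3.3. *Let $K$ be the usual cone of $l^p(\Gamma)$, $1\le p<\infty$. Then every finite sum of $K$-admissible sets has an efficient point.*

*Proof.* The Mazur map $\varphi(x)=|x|^p\operatorname{sgn}x$ is a homeomorphism of $l^p(\Gamma)$ onto $l^1(\Gamma)$, uniformly continuous on bounded sets [2, Chapter 9]. It is odd, increasing and additive on disjointly supported vectors. The Lipschitz function
$$F(v)=\|v^+\|_1-3\|v^-\|_1$$
on $l^1(\Gamma)$ is also additive on disjointly supported vectors. It satisfies
$$F(v)+F(-v)=-2\|v\|_1,\qquad F(v)-F(w)\ge\|v-w\|_1\ \text{ if }w\le v.$$

Let $S=A_1+\dots+A_m$ and $D=\overline S$. By $K$-boundedness, the negative parts of the elements of $D$ form a bounded set. So $F$ is bounded below on the closed set $\varphi(D)$. Ekeland's principle [8] gives $x\in D$ with
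$$F(\varphi(y))\ge F(\varphi(x))-\tfrac12\|\varphi(y)-\varphi(x)\|_1\qquad(y\in D).\tag{2}$$
In particular, $x\in\mathrm{MIN}_K(D)$.

Choose $a_i^n\in A_i$ with $x_n=\sum_ia_i^n\to x$. Write $a_i^n=e_i^n+k_i^n$ with $(e_i^n)$ bounded and $k_i^n\in K$. Since $0\le k_i^n\le x_n-\sum_he_h^n$, the sequences $(a_i^n)_n$ are bounded. Their supports lie in a countable set, so we may assume that they converge coordinatewise.

Suppose that $(a_i^n)_n$ is not norm Cauchy for some $i$. Then there are $n_j,n_j'\to\infty$ and $\delta>0$ such that $u_j=a_i^{n_j}-a_i^{n_j'}$ has norm at least $\delta$. Both $y_j=x_{n_j'}+u_j$ and $z_j=x_{n_j}-u_j$ belong to $S$. As $u_j\to0$ coordinatewise, there are finite sets $G_j$ with
$$\|x1_{\Gamma\setminus G_j}\|_p+\|u_j1_{G_j}\|_p\to0.$$
Put $v_j=\varphi(u_j1_{\Gamma\setminus G_j})$. In the norm of $l^1(\Gamma)$,
$$\varphi(y_j)=\varphi(x1_{G_j})+v_j+o(1),\qquad\varphi(z_j)=\varphi(x1_{G_j})-v_j+o(1).$$
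Adding the inequalities (2) for $y_j$ and $z_j$ gives $-2\|v_j\|_1\ge-\|v_j\|_1+o(1)$. This contradicts $\liminf\|v_j\|_1\ge\delta^p$.

Hence $x\in\sum\overline{A_i}\subseteq S+K$. Since $x$ is efficient in $D\supseteq S$, it belongs to $\mathrm{MIN}_K(S)$. ∎

## 4. Sums without Efficient Points

We examine in turn the three hypotheses of Theorem 3.2, beginning with supernormality.

THEOREM 4.1. *Let $K$ be the usual cone of $L^p[0,1]$, $1\le p<\infty$. There is a non-empty closed, bounded and $K$-closed set $A\subseteq K$ such that $\mathrm{MIN}_K(A+A)=\emptyset$.*

*Proof.* Let $(c_k)_{k\ge1}$ be dense in $\{c\in K:\|c\|=1\}$, let $r=1-2^{-1/p}$, and put
$$\theta(y)=\sum_k2^{-k}\max\Big\{0,\,1-\frac{\|(y-c_k)^+\|}{r}\Big\}.$$
The function $\theta$ is continuous, decreasing for the order, and takes values in $[0,1]$. It is strictly positive at every unit vector of $K$. Define
$$A=\{y\in K:\ 1+\theta(y)\le\|y\|\le2\}.$$
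This set is closed and bounded. It contains all vectors of $K$ of norm 2, and all its elements have norm greater than 1. Moreover $A+K=\{y\in K:1+\theta(y)\le\|y\|\}$, which is closed.

Let $a,b\in A$. Then $\|a+b\|^p\ge\|a\|^p+\|b\|^p>2$. Choose $t\in(0,1)$ such that $x=t(a+b)$ satisfies $1<2^{-1/p}\|x\|<2$. Let $E_n$ be the set where the $n$th Rademacher function equals 1, so that $\int_{E_n}g\to\frac12\int g$ for all $g\in L^1$. Put $y_n=x1_{E_n}$ and $z_n=x-y_n$. The norms of $y_n$ and $z_n$ tend to $2^{-1/p}\|x\|$.

For fixed $k$, the inequality $0\le x\le c_k+(x-c_k)^+$ gives
$$\lim_n\|(y_n-c_k)^+\|=2^{-1/p}\|(x-c_k)^+\|\ge2^{-1/p}(\|x\|-1)>r.$$
The same holds for $z_n$. Hence $\theta(y_n)\to0$ and $\theta(z_n)\to0$, so $y_n,z_n\in A$ for large $n$. Thus $t(a+b)\in A+A$, and $a+b$ is not efficient. ∎

COROLLARY 4.1.1. *Let $\mu$ be σ-finite, $1\le p<\infty$, and let $K$ be the usual cone of $L^p(\mu)$. The following are equivalent:*

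(i) *every finite sum of $K$-admissible sets has an efficient point;*

(ii) *every sum of two non-empty $K$-bounded and $K$-closed sets has an efficient point;*

(iii) *$\mu$ is purely atomic.*

*Proof.* Theorem 3.3 gives (iii)⇒(i), and (i)⇒(ii) is clear. Suppose that the non-atomic part $\Omega_0$ has positive measure. Replacing $\mu$ by an equivalent measure, which changes $L^p(\mu)$ by a lattice isometry, we may assume $\mu(\Omega_0)=1$. A suitable sub-σ-algebra on $\Omega_0$ then identifies $L^p[0,1]$ with a closed sublattice $Y$ of $L^p(\mu)$. Restriction to $\Omega_0$ followed by conditional expectation is a positive projection $P$ onto $Y$.

Take $A\subseteq Y$ and $\theta$ from Theorem 4.1, and define $\theta$ on all of $L^p(\mu)$ by the same formula. The set
$$\tilde A=\{y\in K:\ \|Py\|\ge1+\theta(Py)\}$$
is closed and satisfies $\tilde A+K=\tilde A\subseteq K$. So it is $K$-bounded and $K$-closed. For $a,b\in\tilde A$ we have $\|P(a+b)\|^p>2$. Choose $t\in(0,1)$ such that $x=t(a+b)$ satisfies $1<2^{-1/p}\|Px\|<2$. The sets $E_n$ belong to the sub-σ-algebra, so $P(x1_{E_n})=(Px)1_{E_n}$. The preceding proof, applied to $Px$, shows that $x1_{E_n}$ and $x-x1_{E_n}$ belong to $\tilde A$ for large $n$. Hence (ii) fails. ∎

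REMARK 4.1. For a single set, supernormality can be weakened considerably [10]. In particular, every $K$-admissible subset of $L^p(\mu)$ has an efficient point, as the argument leading to (2) shows. For sums, Theorem 4.1 shows that supernormality cannot be replaced by this property of the cone, even in a Hilbert space. The mechanism is the one familiar from Young's examples in the calculus of variations: ever faster oscillation approaches a bound that is never attained.

We turn to the geometry of the space.

LEMMA 4.1. *Let $C$ be a non-empty bounded convex subset of a separable Banach space, and let $\delta>0$. Suppose that for each $c\in C$ there is a sequence $(u_n)$ with $c\pm u_n\in C$ and $\|u_n-u_j\|\ge\delta$ for $n\ne j$. Then there is a closed bounded set $A$ with*
$$A+A=\{2x:\operatorname{dist}(x,C)<1\}.$$

*Proof.* Let $(d_k)$ be dense in the space, and put
$$\theta(y)=\sum_k2^{-k}\max\{0,\,1-3\|y-d_k\|/\delta\}.$$
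This function is continuous and strictly positive. It tends to zero along every $\delta$-separated sequence, since each summand is non-zero at no more than one term of the sequence. Let
$$A=\{y:\operatorname{dist}(y,C)+\theta(y)\le1\}.$$
If $y,z\in A$, convexity of the distance gives $\operatorname{dist}((y+z)/2,C)<1$. Conversely, let $\|x-c\|<1$ with $c\in C$, and take the sequence $(u_n)$ associated with $c$. Then $\operatorname{dist}(x\pm u_n,C)\le\|x-c\|$ and $\theta(x\pm u_n)\to0$. So $x\pm u_n\in A$ for large $n$. ∎

THEOREM 4.2. *Let $X$ be a Banach space without the CCP and $K\neq\{0\}$ any cone. There is a non-empty closed bounded set $A$ with $\mathrm{MIN}_K(A+A)=\emptyset$. If $X$ is separable, $A+A$ can be taken open and convex.*

*Proof.* For bounded $M\subseteq X$, let $\chi(M)$ be the infimum of the numbers $r$ such that finitely many balls of radius $r$ cover $M$. Choose $T:L^1[0,1]\to X$ which is not completely continuous, and put
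$$N(g)=\chi\big(T\{v:|v|\le|g|\}\big).$$
By the Riesz decomposition property and the subadditivity of $\chi$, $N$ is a seminorm. It is increasing in $|g|$, and it satisfies $N(g)\le\|T\|\|g\|_1$ and $N(1)>0$.

The Hahn–Banach theorem gives $h\in L^\infty\setminus\{0\}$ with $\int hg\le N(g)$ for all $g$. Replacing $g$ by $g\operatorname{sgn}h$, we get $\int|h|g\le N(g)$ for $g\ge0$. Choose $\delta>0$ such that $\{|h|\ge3\delta\}$ has positive measure, and let $G$ be the set of probability densities supported there. Then $N\ge3\delta$ on $G$.

For $g\in G$, let $I_g=\{u:|u|\le g,\ \int u=0\}$. If $|v|\le g$, then $\frac12\big(v-(\int v)g\big)\in I_g$. Therefore
$$\{v:|v|\le g\}\subseteq2I_g+[-1,1]g,$$
and $\chi(TI_g)\ge3\delta/2$. So $TI_g$ contains a $\delta$-separated sequence. Since $g\pm I_g\subseteq G$, the set $C=T(G)$ satisfies the hypothesis of Lemma 4.1.

Apply that lemma in a separable closed subspace $X_0$ containing $C$ and some $e\in K\setminus\{0\}$, with $X_0=X$ if $X$ is separable. Then $A+A$ is convex and open in $X_0$. With each point $x$ it contains $x-te$ for small $t>0$, so it has no efficient point. ∎

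REMARK 4.2. Closed bounded convex sets with an open sum were found in $c_0$ by Edelstein and Thompson [7]. For spaces of continuous functions see [1]. Theorem 4.2 gives up the convexity of the summands and in return covers every separable space without the CCP.

The last two theorems use a common construction. Let $(i_n,j_n)_{n\ge1}$ be the diagonal enumeration of all pairs of non-negative integers, so that $i_n,j_n<n$. It defines two trees on $\{0,1,2,\dots\}$, both with root 0. The parent of $n$ is $i_n$ in the first tree and $j_n$ in the second. In both, every node has infinitely many children. The paths leading to $n$, with the root omitted, are
$$P_0=Q_0=\emptyset,\qquad P_n=P_{i_n}\cup\{n\},\qquad Q_n=Q_{j_n}\cup\{n\}.$$
In a vector space $V$ with algebraic basis $u_0,u_1,\dots$, put
$$a_n=\sum_{k\in P_n}u_k,\qquad b_n=-\sum_{k\in Q_n}(u_k+2^{-k}u_0).$$
Let $A=\{a_n:n\ge0\}$, $B=\{b_n:n\ge0\}$ and $K=\mathbb R_+u_0$. We have $a_n+b_n=a_{i_n}+b_{j_n}-2^{-n}u_0$, and every pair of indices occurs as some $(i_n,j_n)$. Hence
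$$\mathrm{MIN}_K(A+B)=\emptyset.\tag{3}$$
It remains to place $V$ in complete spaces in which $A$ and $B$ are closed and bounded.

THEOREM 4.3. *There are a complete H-locally convex space, a ray $K$ in it, and non-empty countable closed bounded sets $A,B$ with $\mathrm{MIN}_K(A+B)=\emptyset$.*

*Proof.* Give $V$ the seminorms $\|T(\cdot)\|_2$, where $T:V\to l^2$ runs over the linear maps which are bounded on $A\cup B$. This topology is Hausdorff, because the coordinate functionals are bounded on $A\cup B$. Let $X$ be the completion. It is H-locally convex, and $A,B$ are bounded in it.

Suppose that $A$ is not closed in $X$. Then $(a_n)$ converges along some free ultrafilter $\mathcal U$. We shall find $v_n\in l^2$ such that
$$\alpha_n=\sum_{k\in P_n}v_k,\qquad\beta_n=\sum_{k\in Q_n}v_k$$
are bounded, while $(\alpha_n)$ is not Cauchy along $\mathcal U$. This is a contradiction, since the map defined by $Tu_0=0$ and $Tu_n=v_n$ has $Ta_n=\alpha_n$ and $Tb_n=-\beta_n$.

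Let $(e_n)_{n\ge1}$ be orthonormal and put $e_0=0$. Let $\Delta_s$ consist of $s$ and its descendants in the first tree. Any two of these sets are nested or disjoint, so the nodes $s$ with $\Delta_s\in\mathcal U$ form a chain containing 0.

*Case 1: the chain has a last element $s$.* Define recursively $v_n=e_n-\beta_{j_n}$ if $i_n=s$, and $v_n=0$ otherwise. Then $\beta_n$ equals $e_n$ or $\beta_{j_n}$, so $\beta_n\in\{e_0,\dots,e_n\}$. The sequence $\alpha$ equals $v_n$ on $\Delta_n$ for each child $n$ of $s$, and vanishes elsewhere. Thus $\alpha$ and $\beta$ are bounded.

For children $n>k$ of $s$ we have $\langle v_n-v_k,e_n\rangle=1$. The union of the sets $\Delta_n$ over these children belongs to $\mathcal U$, but no single one does. So every member of $\mathcal U$ meets two of them, and $\alpha$ is not Cauchy along $\mathcal U$.

*Case 2: the chain is infinite.* By Ramsey's theorem it contains nodes $0<n_1<n_2<\cdots$ which, in the second tree, are either pairwise comparable or pairwise incomparable. Put $v_{n_k}=e_k-e_{k-1}$, and $v_n=0$ for all other $n$. Each $P_n$ meets $\{n_1,n_2,\dots\}$ in an initial segment. Each $Q_n$ meets it in an initial segment or in a single point. So $\alpha$ and $\beta$ are bounded, and $\alpha=e_k$ on $\Delta_{n_k}\setminus\Delta_{n_{k+1}}$.

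The sets $\Delta_{n_k}$ belong to $\mathcal U$ and have empty intersection. Every member of $\mathcal U$ therefore meets infinitely many of these differences, and again $\alpha$ is not Cauchy along $\mathcal U$.

Thus $A$ is closed. Exchanging the two trees shows that $B$ is closed, and (3) completes the proof. ∎

By Example 2 this space has the PCP. So metrizability cannot be omitted from Theorem 3.2.

THEOREM 4.4. *There are a Banach space with the CCP, a ray $K$ in it, and non-empty countable closed bounded sets $A,B$ with $\mathrm{MIN}_K(A+B)=\emptyset$.*

*Proof.* Each of the two trees defines a norm on the finitely supported scalar sequences $(t_n)_{n\ge0}$ by
$$\sup\Big(\sum_l\Big(\sum_{n\in I_l}t_n\Big)^2\Big)^{1/2},$$
where the supremum is over finite families of disjoint segments $I_l$ of that tree. In either norm the completion is the countably branching James tree space $JT_\infty$, which contains no copy of $l^1$ [6, 9]. Let $Y$ be the completion under the maximum of the two norms. It embeds in $JT_\infty\oplus JT_\infty$, so it contains no copy of $l^1$. By Example 3, $Y'$ has the CCP.

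Identify $u_n$ with the $n$th coordinate functional on $Y$. Since $P_n$ and $Q_n$ are segments, $\|a_n\|\le1$ and $\|b_n\|\le2$. For $n>k$, evaluation at the $n$th unit vector gives $\|a_n-a_k\|\ge1$ and $\|b_n-b_k\|\ge1$. So $A$ and $B$ are closed and bounded in $Y'$, and (3) applies. ∎

COROLLARY 4.4.1. *Say that a Banach space has property* (S) *if, for every supernormal cone $K$, every finite sum of $K$-admissible sets has an efficient point. Then*
$$\mathrm{PCP}\ \Longrightarrow\ (\mathrm S)\ \Longrightarrow\ \mathrm{CCP},$$
*and neither implication can be reversed.*

*Proof.* The implications follow from Theorem 3.2 and from Theorem 4.2 applied to a ray. The space of Example 5 fails the PCP, but it has (S) by Example 4 and Theorem 3.1, with $\tau$ the topology of convergence in measure. Theorem 4.4 gives a space with the CCP and without (S). ∎

REMARK 4.3. All the hypotheses of [14, Theorem 3.3] hold in Theorem 4.1 for $p=1$, in Theorem 4.2 for a ray, and in Theorems 4.3 and 4.4. In each case both summands have efficient points, while both sides of the formula in the Introduction are empty.

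REMARK 4.4. Corollary 4.4.1 decides (S) in every class of spaces where the CCP implies the PCP. For example, a space with an unconditional basis has (S) if and only if it contains no copy of $c_0$, since in the absence of $c_0$ it is a separable dual. We do not obtain an intrinsic characterization of (S) for all Banach spaces.
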